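# The Bit-Error Capacity of Arbitrarily Varying Channels Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uniform bits per channel use can be sent over a finite arbitrarily varying channel (AVC), or compound AVC, when a fraction $p$ of them may be decoded wrongly. The adversary is unconstrained and sees neither the data nor the codeword. With shared randomness, or when the channel is not symmetrizable, the answer is the familiar $C/(1-h(p))$. We prove that for deterministic codes no algorithm, given a channel with rational transition probabilities and a rational $p$, approximates the answer to within any fixed number of bits. The alphabets are part of the input, and the hard instances have $p$ slightly above $1/4$. The least bit error rate at a given rate is likewise uncomputable. Both results hold for ordinary AVCs, and also for two-state compound AVCs whose two constituent AVCs are non-symmetrizable. The reduction starts from the undecidability of subgroup tests.

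## I. Introduction

In the arbitrarily varying channel of Blackwell, Breiman and Thomasian [1], an adversary selects the channel law at every use. Under average error probability, the deterministic capacity is either zero or the random coding capacity [2]. It is zero exactly when the channel is *symmetrizable*, so that the adversary can impersonate the transmitter [3].

Chaudhuri, Sangwan, Bakshi, Dey and Prabhakaran [4] extended this theory to compound AVCs (CAVCs). They found a second kind of impersonation, *trans-symmetrizability*. They also asked what remains possible when reliable communication is not, by allowing the decoder to identify the compound state in place of the message. This relaxation has a single-letter capacity, as do list decoding [5] and authentication [6].

We study the oldest relaxation, in which a fraction of the bits may be wrong. For a discrete memoryless channel, Shannon's separation theorem settles it [7]. We show that for AVCs it has no computable solution. In particular, it has no single-letter or finite-letter formula that can be evaluated effectively.

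The mechanism comes from the interplay of communication and identification in [4]. An adversary who imitates the transmitter forces a bit error rate of at least $1/4$. On our channels, an adversary who imitates imperfectly is identified and gains nothing. The transmitter can therefore dictate the statistics of the interference over arbitrarily long blocks, and choosing these statistics well is as hard as the halting problem.

Lossy transmission over AVCs has been studied under an excess distortion criterion in [8]. Uncomputable capacities are known for channels with memory [9], quantum channels [10] and Gaussian networks [11]. The last of these papers also reports results of Peng on discrete relay and interference channels. Our channel is classical, finite and memoryless, with one transmitter and one receiver. We know of no earlier result of this kind for that model with rational data and an oblivious adversary.

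The closest work in technique is Xiao's [10]. It also starts from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [12], [13], colours the points of a finite action, and stores permutations in the correlations within a block. Our recovery of the permutations and our channel are different.

Section II gives the model and Section III the results. Section IV outlines the argument, and Section V and the Appendix contain the proofs.

## II. System Model

*Notation:* Logarithms are to base 2, $h$ is binary entropy, and $d$ is Hamming distance. A function of a letter acts on words coordinatewise. We often use Fano's bound for binary words of length $k$:

$$\mathbb E\,d(U,U')\le\delta k,\quad \delta\le\tfrac12\quad\Longrightarrow\quad H(U|U')\le kh(\delta).\tag{1}$$

A CAVC [4] is a channel $W(y|x,s)$ on finite alphabets with two state sets $\mathcal S_1,\mathcal S_2$, belonging to compound states $\sigma_1,\sigma_2$. The adversary picks $\mathbf s\in\mathcal S_1^n\cup\mathcal S_2^n$, and the channel acts memorylessly. An ordinary AVC has $\mathcal S_1=\mathcal S_2$.

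Suppose channels $J:\mathcal X\to\mathcal S_i$ and $J':\mathcal X\to\mathcal S_j$ satisfy

$$\sum_sJ(s|x')W(y|x,s)=\sum_sJ'(s|x)W(y|x',s)\quad\text{for all }x,x',y.\tag{2}$$

The CAVC is then *cis-symmetrizable* if $i=j$, *trans-symmetrizable* if $i\ne j$, and *any-symmetrizable* in either case. Put

$$C=\max_{P_X}\ \min_{W\in\overline{\mathcal W}_1\cup\overline{\mathcal W}_2}I(X;Y),$$

where $\overline{\mathcal W}_i$ is the convex hull of the channels indexed by $\mathcal S_i$. By [4, Theorem 1], $C$ is the random coding capacity. It is also the deterministic capacity unless the CAVC is any-symmetrizable.

A deterministic $(k,n)$ code maps a uniform word $U\in\{0,1\}^k$ to $\mathcal X^n$, and maps the channel output to $\hat U\in\{0,1\}^k$. Its *bit error rate* is

$$\max_{\mathbf s\in\mathcal S_1^n\cup\mathcal S_2^n}\ \frac1k\,\mathbb E\,d(U,\hat U).$$

Thus the adversary knows the code but not $U$. In a random code, the encoder and decoder also share randomness hidden from the adversary.

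A pair $(\rho,p)$ is *achievable* if there are $(k_n,n)$ codes with $k_n/n\to\rho$ whose bit error rates have upper limit at most $p$. The *bit-error capacity* is the supremum of such $\rho$, or zero if there are none. We write $C^{\mathsf d}(p)$ for deterministic codes and $C^{\mathsf r}(p)$ for random codes.

## III. Main Results

### A. When separation is optimal

We first record what follows from known results.

**Theorem 1.** *Let $0\le p<1/2$.*

*(i) $C^{\mathsf r}(p)=C/(1-h(p))$.*

*(ii) If the CAVC is not any-symmetrizable, then $C^{\mathsf d}(p)=C^{\mathsf r}(p)$. Otherwise $C^{\mathsf d}(p)=0$ for $p<1/4$.*

### B. Symmetrizable channels

Our main theorem concerns the remaining case.

**Theorem 2.** *From a Turing machine $\mathsf T$ one can compute an integer $t_0$ and, for each even $t\ge t_0$, a finite AVC $W_t$ with rational transition probabilities, with the following properties. Put $\rho=3t^4+t^2$.*

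*(i) If $\mathsf T$ halts, then $(\rho,\ \tfrac14+t^{-8})$ is achievable on every $W_t$ with deterministic codes.*

*(ii) If $\mathsf T$ does not halt, then for all sufficiently large $t$, every deterministic $(k,n)$ code for $W_t$ with $k\ge(\rho-\sqrt t)n$ has bit error rate greater than $\tfrac14+t^{-7}$.*

*The same statement holds with each $W_t$ a CAVC that is not cis-symmetrizable.*

**Corollary 1.** *Fix $b>0$. On either class of channels in Theorem 2, none of the following algorithms exists:*

1. *one that, given a channel and a rational $p<1/2$, returns $C^{\mathsf d}(p)$ to within $b$ bits;*
2. *one that, on the same input, lists upper bounds on $C^{\mathsf d}(p)$ whose infimum is at most $C^{\mathsf d}(p)+b$;*
3. *one that, given a channel, an integer rate and a rational accuracy, returns to that accuracy the least bit error rate achievable with deterministic codes.*

*Proof.* Run such an algorithm on all the $W_t$ in parallel, with $p=\frac14+t^{-8}$ or with rate $\rho$. If $\mathsf T$ does not halt, Theorem 2(ii) implies that some run eventually refutes the conclusion of (i). If $\mathsf T$ halts, no run does. Non-halting would then be semidecidable, which is false. ∎

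In the compound version, each constituent AVC has the single-letter bit-error capacity of Theorem 1. Uncomputability arises solely because the decoder does not know which of the two is in use.

**Remark 1.** The alphabets grow with $\mathsf T$ and $t$. We do not claim that one fixed channel has a noncomputable capacity. Nor do we rule out approximating the capacity within a constant factor, or the bit error rate within a fixed constant.

## IV. Proof Sketches

### A. The channel

Example 1 of [4] outputs the transmitter's letter and the adversary's letter, in an order set by the compound state. Our channel also receives one letter from each party, but orders them by comparing *tags* in the letters. The winner is the *front* and the loser is the *back*. Only the front's bulk data gets through. A transmitter using one random tag throughout is the front about half of the time, which gives bit error rate about $1/4$.

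Each letter also has a small component $X$. The adversary chooses a *test*, which specifies a part of each party's $X$ to be shown and a part that interferes with the bulk data. The front can be decoded if certain entropies of $X$ satisfy a linear inequality. The tests together encode the halting problem.

### B. Achievability

The adversary may change tests from letter to letter. We add *pads* to $X$ so that mixing tests helps the transmitter more than it hurts.

The adversary may also use an $X$ with the wrong statistics. Rare leaks of $X$ then expose it. Once the decoder knows which party is the transmitter, one majority bit per letter compensates for all the data lost to interference.

### C. Converse

Separate *guessing* states force the tags to be unpredictable. When the adversary replays an independent codeword, a bit error rate near $1/4$ forces the decoder to learn nearly all of the front's data. The interference enters through a random hash, so the decoder must then learn the interference too. Counting entropy yields the inequality of each test.

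## V. Complete Proofs

### A. Proof of Theorem 1

Let $\bar P$ be the time-averaged input law of a code. With i.i.d. states, the adversary can realize any $W\in\overline{\mathcal W}_1\cup\overline{\mathcal W}_2$. By (1), a code with bit error rate at most $p$ satisfies $k(1-h(p))\le nI(\bar P,W)$, also under shared randomness. This proves the upper bound.

Linear codes of relative covering radius $p$ exist at rates tending to $1-h(p)$ [14]. Quantizing with fixed coset leaders gives a uniform index, which we send using [4, Theorem 1]. This proves both achievability claims.

Finally, suppose (2) holds, and let $U^1,U^2$ be independent source words. The transmitter may send $U^1$ while the adversary feeds the codeword of $U^2$ to $J$. Alternatively it may send $U^2$ while the codeword of $U^1$ is fed to $J'$. Both give the same law of $(U^1,U^2,\hat U)$. Since $\mathbb E\,d(U^1,U^2)=k/2$, one of them has bit error rate at least $1/4$. ∎

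### B. Entropy constraints and tests

The following lemma is proved in the Appendix.

**Lemma 1.** *From $\mathsf T$ one can compute a finite set $\mathcal A$, functions $\varphi_1,\dots,\varphi_m$ on $\mathcal A$, and numbers $c(\varphi_j)\in\frac12\mathbb Z$ with these properties.*

*(i) If $\mathsf T$ halts, then for arbitrarily large $N$ some random $A\in\mathcal A^N$ has $H(\varphi_j(A))=Nc(\varphi_j)$ for all $j$.*

*(ii) Otherwise there is $\delta>0$ such that for every $N$, every random $A\in\mathcal A^N$ and every finite random variable $\Xi$,*

$$\max_j\big|H(\varphi_j(A)|\Xi)/N-c(\varphi_j)\big|\ge\delta .$$

Put $r=2m+1$ and $\Lambda=12\lceil\log|\mathcal A|\rceil$. Let $0$ denote a constant function, with $c(0)=0$. Enumerate all the pairs $(\varphi_i,0)$ and $(0,\varphi_i)$ as $(\psi_j,\psi'_j)$, $1\le j<r$.

A letter of $\mathcal B=\mathcal A\times(\{0,1\}^{2\Lambda})^r$ consists of a base letter and pads $\kappa_1,\dots,\kappa_r$. A *mode* $\theta$ is one of the following pairs of functions on $\mathcal B$.

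| Mode $\theta$ | $f_\theta$ | $g_\theta$ |
|---|---|---|
| $\mathsf A_e,\ 1\le e\le r$ | $\kappa_{\le e-1}$ | $\kappa_{\le e}$ |
| $\mathsf B_j,\ 1\le j<r$ | $(\kappa_{\le r},\psi_j)$ | $(\kappa_{\le r},\psi_j)$ |
| $\mathsf C_j,\ 1\le j<r$ | $\kappa_{\le j}$ | $(\kappa_{\le r},\psi'_j)$ |

In every mode, $g_\theta$ determines $f_\theta$ and $\kappa_1$. Extend $c$ to these functions by adding $\Lambda$ for each pad included. A *test* is one of the ordered pairs

$$(\mathsf A_e,\mathsf A_e),\qquad(\mathsf B_j,\mathsf C_j),\qquad(\mathsf C_j,\mathsf B_j).$$

The set of tests is closed under swapping.

For a random $X\in\mathcal B^N$ and a sequence $F=(F_1,\dots,F_N)$ of functions from the table, define the *surplus*

$$\partial(F)=H\big(F_1(X_1),\dots,F_N(X_N)\big)-\sum_ic(F_i).$$

A single function stands for the constant sequence.

**Lemma 2.** *(i) If $\mathsf T$ halts, then for arbitrarily large $N$ there is a law $\mu$ on $\mathcal B^N$ such that every sequence of tests $(\theta_i,\theta_i')_{i\le N}$ satisfies*

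$$\partial(f_{\boldsymbol\theta})+\partial(f_{\boldsymbol\theta'})-\partial(g_{\boldsymbol\theta'})\ge-\log N.\tag{3}$$

*(ii) Otherwise there is $\delta'>0$ such that for every $N$ and every law on $\mathcal B^N$, some test $(\theta,\theta')$ satisfies*

$$\partial(g_\theta)+\partial(g_{\theta'})-2\partial(f_\theta)-2\partial(f_{\theta'})>\delta'N.\tag{4}$$

*Proof.* (i) Take the base word from Lemma 1(i). Independently choose a uniform $\zeta\in\mathbb Z_N$ and independent uniform $\Lambda$-bit strings $u_{e,i}$. Let pad $e$ at position $i$ be $(u_{e,i},u_{e,i+\zeta})$. It suffices to prove (3) with right side zero and all entropies conditioned on $\zeta$. Each surplus is a sum of contributions from the pads and from the base word.

A pad seen at a fraction $v$ of the positions has conditional entropy $\Lambda N(1-(1-v)^2)$. Its surplus is therefore $\Lambda Nv(1-v)$.

Associate with each test the numbers $(\alpha_1,\alpha_2,\alpha_3)$ of pads in $f_\theta,f_{\theta'},g_{\theta'}$. These triples are

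$$(e-1,e-1,e),\qquad(r,j,r),\qquad(j,r,r).$$

If $w_\alpha$ is the frequency of test $\alpha$, the pads contribute

$$\Lambda N\sum_{\{\alpha,\beta\}}w_\alpha w_\beta\big(|\alpha_1-\beta_1|+|\alpha_2-\beta_2|-|\alpha_3-\beta_3|\big)$$

to (3), where the sum is over unordered pairs of distinct tests. Every bracket is at least 1:

- For two triples of the first kind it equals $|e-e'|$.
- If exactly one is of the first kind, it is at least $(r-e+1)-(r-e)$.
- Otherwise the triples are distinct and have the same last entry.

With $w=\max_\alpha w_\alpha$, the pads thus contribute at least $\Lambda N(1-w)/2$.

The base word contributes zero for a constant sequence of tests. Changing the test at one position changes each of three entropies and three constants by at most $\log|\mathcal A|$. So the base word contributes at least $-6N(1-w)\log|\mathcal A|$. The total is nonnegative.

(ii) Put $\delta'=2^{-r}\delta$ and suppose no test satisfies (4). The tests $(\mathsf A_e,\mathsf A_e)$ give $\partial(\kappa_{\le e})\le2\partial(\kappa_{\le e-1})+\delta'N/2$. Hence $\partial(\kappa_{\le e})\le(2^e-1)\delta'N/2$. The test $(\mathsf B_j,\mathsf C_j)$ now gives

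$$\partial(\kappa_{\le r},\psi'_j)-\partial(\kappa_{\le r},\psi_j)\le\delta'N+2\partial(\kappa_{\le j})\le2^j\delta'N<\delta N.$$

Thus $|H(\varphi_i(A)|\kappa_{\le r})-Nc(\varphi_i)|<\delta N$ for every $i$, contrary to Lemma 1(ii). ∎

### C. Construction of the channel

For even $t$, put $R=t^2$, $K=3t^4$ and $\rho=K+R$. For each test put

$$s(\theta,\theta')=R+t\,[c(g_{\theta'})-c(f_{\theta'})-c(f_\theta)].\tag{5}$$

Choose $t_0\ge2$ so that these integers are at least $t^2/2$ for $t\ge t_0$. Let $s^*$ be the largest of them.

Let $q$ be the least odd power of 3 with $q\ge t^{40}$, and let $\chi$ be the quadratic character of $\mathbb F_q$. Say that $T$ *beats* $T'$ if $\chi(T-T')=1$. Since $\chi(-1)=-1$, exactly one of two distinct elements beats the other, and each element beats $(q-1)/2$ others. The matrix $(\chi(T-T'))$ has operator norm $\sqrt q$, by the evaluation of Gauss sums. Put

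$$L=\lceil q^{3/4}\rceil,\qquad d_0=\lceil\rho(1-h(1/4))+3\log\rho\rceil .$$

An input letter is

$$x=(T,V,D,P,Q,X)\in\mathbb F_q\times\{0,1\}\times\{0,1\}^{d_0}\times\{0,1\}^K\times\{0,1\}^{s^*}\times\mathcal B^t .$$

We call $T$ the tag and $V$ the vote. There are two kinds of states, and the output indicates the kind.

*Guessing states.* The state is a set $\Gamma\subset\mathbb F_q$ of size $L$. The output is $T$, together with $D$ if $T\notin\Gamma$.

*Replay states.* The state is an input letter $x'$ and a test $(\theta,\theta')$. The transmitter has letter $x$ and mode $\theta$, and the adversary has letter $x'$ and mode $\theta'$. If the tags tie, only the common tag is output. Otherwise the party with the winning tag is the front, and the output consists of:

1. for the front and then the back, the party's tag, vote and mode, the value on its $X$ of that mode's $f$, and, independently with probability $1/t$, its $X$ itself (a *leak*);
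2. the front's $P$;
3. a fresh uniformly random function $M$, and the string $Q^\flat\oplus M(Q^\sharp,G_{\rm front},G_{\rm back})$.

In item 3, the front's $Q$ is split as $(Q^\flat,Q^\sharp)$, where $Q^\flat$ has $s(\text{front's mode},\text{back's mode})$ bits. Each party's $G$ is the value on its $X$ of its mode's $g$. The function $M$ maps a fixed finite set containing all possible arguments to $\{0,1\}^{s^*}$. Its value is truncated to the length of $Q^\flat$.

This defines the AVC $W_t$.

For the compound version, take two copies of the state set and add one output bit at untied replay letters. Under $\sigma_1$ the bit says whether the transmitter is the front. Under $\sigma_2$ it says whether the transmitter is the back. Given the compound state, the output determines the transmitter's tag, so this CAVC is not cis-symmetrizable. Our decoder will ignore the extra bit, and our converse will allow for it.

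### D. Achievability proof of Theorem 2(i)

Fix $t$ and put $\gamma=t^{-6}$. Take $N$ and $\mu$ from Lemma 2(i) with $t\log N\le\gamma N/3$. Let $\nu$ be the law on $(\mathcal B^t)^N$ of $t$ independent copies of $\mu$. We let $n\to\infty$ through multiples of $N$, with $k=\rho n$. Other lengths are handled by leaving fewer than $N$ letters unused.

*The inner code.* Suppose all states are replay states and there are no ties. Divide time into blocks of length $N$. In each block, a party has a sequence $J$ of pairs (own mode, other party's mode) and a word in $(\mathcal B^t)^N$. For a joint law $\pi$ of these two objects, put

$$\Delta(\pi)=\|\pi-\pi_J\times\nu\|_1 .$$

Suppose the transmitter is the front, with $Q$ uniform and $X\sim\nu$ independently. Let $Y_0$ be the block output consisting of the modes, both $f$-values and item 3. Fix $J$, and let the back's word $X'$ be an independent sample of $\nu$. Since $Q^\flat$ is uniform,

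$$\begin{aligned}I(Q,X;Y_0)&\ge\sum_is(\theta_i,\theta_i')+H(f_{\boldsymbol\theta}(X))+H(f_{\boldsymbol\theta'}(X'))-H(g_{\boldsymbol\theta'}(X'))\\&\ge NR-t\log N,\end{aligned}$$

by (3) and (5). By uniform continuity, there is $\eta>0$ such that this information is at least $N(R-2\gamma/3)$ whenever the back's block is drawn from a law $\pi$ with $\Delta(\pi)\le2\eta$.

Draw $2^{\lfloor(R-\gamma)n\rfloor}$ codewords $(Q,X)$ with i.i.d. blocks as above. Decode by maximum empirical mutual information over blocks. Fix a state sequence whose empirical block law $\pi$ has $\Delta(\pi)\le2\eta$. By the law of large numbers, the true codeword has empirical information at least $N(R-3\gamma/4)$ with probability $1-o(1)$. By counting types, each other codeword does so with probability at most $n^{O(1)}2^{-n(R-3\gamma/4)}$. The decoding error is therefore $o(1)$, uniformly over these state sequences.

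Call a party *plausible* if the empirical law of its fully leaked blocks has $\Delta\le\eta$. Each block is fully leaked independently with probability $t^{-N}>0$. Uniformly over state sequences, the transmitter is then plausible with probability $1-o(1)$. An adversary with $\Delta(\pi)>2\eta$ is plausible with probability $o(1)$.

We now use Ahlswede's elimination technique [2]. Draw $2^{\lceil2\log n\rceil}$ independent codebooks. For each state sequence, average the probability of decoding error over them, and likewise the probability that the transmitter is implausible. By Hoeffding's inequality, each average exceeds its mean by $n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$. There are only exponentially many state sequences. Hence one fixed list of codebooks, used with a uniform index, retains both guarantees.

*The encoder.* Split $U$ into $n$ groups of $\rho$ bits.

- $P_i$ is the first $K$ bits of group $i$.
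- $V_i$ is a majority bit of $P_i$, except that $V_i=0$ for $i\le\sqrt n$.
- $D_i$ indexes a word within distance $\rho/4$ of group $i$. The usual random covering needs at most $\rho(\rho+1)2^{\rho(1-h(1/4))}\le2^{d_0}$ words.
- Of the $Rn$ bits outside $P$, the first $\lfloor(R-\gamma)n\rfloor$ form a message. The rest, read as an integer modulo $q$, select one tag $T$ used at all times. It is asymptotically uniform.
- The first $\lceil2\log n\rceil+1$ bits of $P$ give a codebook index and a flip bit. The message is complemented if the flip bit is 1, and is then encoded into $(Q,X)$.

*The identified estimate.* This estimate assumes that $T$ is known. At a guessing letter it uses $D_i$ if available. At a replay letter it uses $P_i$ if the transmitter is the front, and $K$ copies of $V_i$ if it is the back. It sets all other bits to zero.

A guessing letter has expected error fraction at most $\frac14+L/q+o(1)$. For a replay letter, let $S$ be a sum of $K$ independent uniform signs. Hölder's inequality and $\mathbb ES^4\le3K^2$ give $\mathbb E|S|\ge\sqrt{K/3}=R$. For $i>\sqrt n$, the expected number of errors is thus at most

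$$\frac R2+\frac12\cdot\frac{K-\mathbb E|S|}2+\frac\rho q+o(1)\le\frac\rho4+\frac\rho q+o(1).$$

So this estimate has bit error rate at most $\frac14+2t^{-10}+o(1)$ for every state sequence.

*The front estimate.* Suppose all states are replay states with the same tag. This estimate copies the front's $P$ and reads the index and flip bit from it. It then decodes the inner code, undoes the flip, and sets the remaining bits to zero.

If the transmitter is the front and $\Delta(\pi)\le2\eta$, the expected number of errors is at most $\gamma n+o(n)$. If it is the back, half of its $P$ is wrong on average. So is half of its message, because complementing both the message and the flip bit leaves the output unchanged. Counting every bit as wrong on a tie, the bit error rate is at most $\frac14+\gamma/\rho+1/q+o(1)$.

*The decoder.* If only one tag appears in every output letter, that tag is $T$, and the decoder uses the identified estimate. This always happens when the adversary uses a guessing state or two different tags.

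Otherwise there are two parties with constant distinct tags. If exactly one is plausible, the decoder uses the identified estimate for that party. In the remaining cases it uses the front estimate.

Apart from ties and an event of probability $o(1)$, the choice between the estimates depends only on the state sequence and the adversary's leak coins. It is therefore independent of the source and of both estimates. The bit error rate is at most $\frac14+2t^{-10}+o(1)$, which proves (i). ∎

### E. Converse proof of Theorem 2(ii)

Let $t$ be large, and put $\varepsilon=t^{-7}$ and $\lambda=\sqrt t\log t$. Suppose a code has $k\ge(\rho-\sqrt t)n$ and bit error rate at most $\frac14+\varepsilon$. Constants in $O(\cdot)$ depend only on $\mathsf T$, and not on $t$, $n$ or the code.

Let $p_i(T)$ be the probability that $T$ beats an independent copy of the code's $i$th tag.

**Lemma 3.** *We have $k=(\rho+O(\sqrt t))n$ and*

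$$\sum_i\mathbb E\,|p_i(T_i)-\tfrac12|=O(nt^{-7/2}).$$

*Two independent codewords have $O(nt^{-7/2})$ ties in expectation.*

*Proof.* Let $\mu_i$ be the law of $T_i$, let $\Gamma_i$ consist of its $L$ likeliest values, and put $\eta_i=\mu_i(\Gamma_i)$. Against the guessing states $\Gamma_i$, (1) gives

$$k\big(1-h(\tfrac14+\varepsilon)\big)\le n\log q+d_0\sum_i(1-\eta_i).$$

This yields the estimate for $k$, and also $\sum_i\eta_i=O(nt^{-7/2})$.

The restriction of $\mu_i$ to the complement of $\Gamma_i$ has squared Euclidean norm at most $1/L$. So the tie probability is $\mathbb E\mu_i(T_i)\le\eta_i+1/L$. The operator norm bound gives

$$\mathbb E\Big|\sum_{T'}\mu_i(T')\chi(T_i-T')\Big|\le2\eta_i+\sqrt q/L\le 2\eta_i+t^{-10}.$$

Finally, $2p_i(T)-1=\sum_{T'}\mu_i(T')\chi(T-T')-\mu_i(T)$. ∎

Encode two independent source words $U^1,U^2$ and fix a test $(\theta_1,\theta_2)$. Let $Y$ be the replay output when party $l$ uses the codeword of $U^l$ and mode $\theta_l$ throughout. Either party could be the transmitter. In the compound version, party $l$ is the transmitter under $\sigma_l$. Hence $\mathbb E\,d(\hat U,U^l)\le(\frac14+\varepsilon)k$ for both $l$. Since $\mathbb E\,d(U^1,U^2)=k/2$,

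$$\sum_{j\le k}\Pr\{\hat U_j\ne U^1_j,\ \hat U_j\ne U^2_j\}\le\varepsilon k.\tag{6}$$

Write $Z^l=(P^l,Q^l)$ and $G^l=g_{\theta_l}(X^l)$. A letter of $Z^l$ has $\rho+O(t)$ bits, and a letter of $G^l$ has $O(t)$ bits. Let $\tau^l$ consist of party $l$'s tags, votes and leaks, with leak coins tossed at ties too. Put $\tau=(\tau^1,\tau^2)$, so that $H(\tau)=O(n\log t)$. The set $F^l$ of positions where party $l$ is the front is a function of $\tau$, as are the extra bits of the compound version. Let $M$ now denote all $n$ random functions.

We use (6) as follows. Suppose that, given some side information, the pairs $(U^1,E^1)$ and $(U^2,E^2)$ are independent. Suppose also that $Y$ is determined by the side information, $E^1$, $E^2$ and the independent variable $M$. Let $m_j^l$ be the smaller posterior probability of $U_j^l$ given $E^l$ and the side information. Conditionally on all these observations, the two errors in (6) are independent, with probabilities at least $m_j^1$ and $m_j^2$. Therefore

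$$\sum_j\mathbb E[m_j^1m_j^2]\le\varepsilon k.\tag{7}$$

**Lemma 4.** *In every mode, $H(Z^l,G^l|\tau^l)\ge k-O(n\lambda)$.*

*Proof.* Use the test $(\mathsf A_1,\mathsf A_1)$, no side information, and $E^l=(\tau^l,Z^l,\kappa_1(X^l))$. The two parties are i.i.d., so (7) reads $\sum_j(\mathbb Em_j^l)^2\le\varepsilon k$. By concavity,

$$H(U^l|E^l)\le kh(\sqrt\varepsilon)=O(n\lambda).$$

Hence $H(E^l)\ge k-O(n\lambda)$. Every $g_\theta$ determines $\kappa_1$, and $H(\tau^l)=O(n\log t)$. ∎

For an arbitrary test, now put $E^l=(Z^l_{F^l},G^l)$ and $E=(E^1,E^2)$. Then (7) holds with side information $\tau$. Also

$$H(E|\tau)=H(E^1|\tau)+H(E^2|\tau)\le k+O(nt).\tag{8}$$

The next lemma says that $\hat U$ and $E$ roughly determine each other.

**Lemma 5.** *Both $H(E|\hat U,\tau)$ and $H(\hat U|E,\tau)$ are $O(nt\log t)$.*

*Proof.* By (8),

$$\sum_{l,j}\mathbb E[1-h(m_j^l)]\le\sum_lI(U^l;E^l,\tau)\le k+O(nt).$$

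By (7) and concavity, $\sum_j\mathbb Eh(\min_lm_j^l)\le kh(\sqrt\varepsilon)=O(nt)$. Subtracting gives

$$\sum_j\mathbb E\big[1-h(\max_lm_j^l)\big]=O(nt).$$

Let $A^l=\{j:m_j^l<1/4\}$. In expectation, $O(nt)$ indices lie in both sets. By (7), at most $16\varepsilon k$ lie in neither. Given $\tau$ the two sets are independent. Taking the complement of a suitable value of $A^2$, we obtain a set $A=A(\tau)$ with $\mathbb E|A^1\triangle A|=O(nt)$.

Let $U^*$ equal $U^1$ on $A$ and $U^2$ elsewhere. If $j$ lies in $A^l$ alone, then $\hat U_j$ differs from the other party's bit with conditional probability at least $1/4$. By (6), the expected number of such indices with $\hat U_j\ne U_j^l$ is at most $4\varepsilon k$. Thus $\mathbb E\,d(\hat U,U^*)=O(nt)$.

By (1), both $H(U^*|\hat U)$ and $H(\hat U|U^*)$ are $O(nt\log t)$. So is $H(U^*|E,\tau)=H(U^*|E,\tau,M)$, because $(E,\tau,M)$ determines $\hat U$. This proves the bound on $H(\hat U|E,\tau)$.

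Given $\tau$, the word $U^*$ consists of $k$ specified bits among the $2k$ source bits. So $H(U^*|\tau)\ge k-H(\tau)$. With (8),

$$H(E|U^*,\tau)=H(E|\tau)+H(U^*|E,\tau)-H(U^*|\tau)=O(nt\log t).$$

Adding $H(U^*|\hat U)$ proves the other bound. ∎

The random hash turns this rough statement into a sharp one.

**Lemma 6.** $H(E|Y,\tau,M)=O(n\log t)$.

*Proof.* Let $E'$ be a conditionally independent copy of $E$ given $(Y,\tau,M)$. Since $\hat U$ is a function of $Y$, Lemma 5 gives

$$H(E'|E,\tau)\le H(\hat U|E,\tau)+H(E'|\hat U,\tau)=O(nt\log t).$$

Let $S$ be the set of untied positions at which $E$ and $E'$ differ. Both produce the same output. At each position of $S$, the two arguments of the random function must therefore differ, and the XOR of its two truncated values is prescribed.

Given $(E,E',\tau)$, the variable $M$ thus lies in a set of relative size at most $2^{-t^2|S|/2}$. It is uniform given $(E,\tau)$. Hence

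$$\tfrac12t^2\,\mathbb E|S|\le I(M;E'|E,\tau)=O(nt\log t).$$

Given $(E,Y,\tau,M)$, we can describe $E'$ by giving $S$, the hash argument at each position of $S$, and the two $G$-values at each tie. Each of these positions needs $O(t)$ bits. By Lemma 3,

$$H(E|Y,\tau,M)=H(E'|E,Y,\tau,M)\le n+O(t)\big(\mathbb E|S|+nt^{-7/2}\big)=O(n\log t).\qquad∎$$

*Completion of the proof.* Given $\tau^l$, the set $F^l$ is independent of $(Z^l,G^l)$ and contains $i$ with probability $p_i(T_i^l)$. Let $H_i\le O(t^4)$ be the entropy of $Z_i^l$ given $(Z^l_{<i},G^l)$, computed at the realized value of $\tau^l$. The chain rule and Lemma 3 give

$$H(Z^l_{F^l}|G^l,\tau)\ge\sum_i\mathbb E[p_i(T_i^l)H_i]\ge\tfrac12H(Z^l|G^l,\tau^l)-O(n\sqrt t).$$

With Lemma 4, this yields

$$H(E^l|\tau)\ge\tfrac12k+\tfrac12H(G^l)-O(n\lambda).\tag{9}$$

On the other hand, $\mathbb E|F^l|\le n/2$ by symmetry. By Lemma 6 and the form of the output,

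$$\begin{aligned}H(E|\tau)&\le H(Y|\tau,M)+O(n\log t)\\&\le\sum_lH(f_{\theta_l}(X^l))+Kn+\tfrac n2\big[s(\theta_1,\theta_2)+s(\theta_2,\theta_1)\big]+O(n\log t).\end{aligned}\tag{10}$$

Regard the common law of $X^1$ and $X^2$ as a law on $\mathcal B^{tn}$. Combining (5), (9) and (10), every test satisfies

$$\partial(g_{\theta_1})+\partial(g_{\theta_2})-2\partial(f_{\theta_1})-2\partial(f_{\theta_2})\le O(n\lambda).$$

Since $\lambda=o(t)$, this contradicts Lemma 2(ii) for all sufficiently large $t$. ∎

## Appendix: Proof of Lemma 1

We use three known results.

**Subgroup tests** ([12, Theorems 7.3 and 7.4] with [13, Theorem 2.31]; see also [10, Proposition 2]). From $\mathsf T$ one can compute a finite set $\Sigma$, a finite subset $\mathcal V$ of the free group on $\Sigma$, and a family $\mathcal F$ of subsets of $\mathcal V$, with the following property. In a finite action $\pi$ of the free group, call a point $i$ *good* if its pattern $\{w\in\mathcal V:\pi_w(i)=i\}$ belongs to $\mathcal F$. If $\mathsf T$ halts, some finite action has only good points. Otherwise the fraction of points that are not good is bounded away from zero over all finite actions.

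**Marton's inequality** [15]. A random word in $\{0,1\}^n$ of entropy $n-\delta$ can be coupled to a uniform word at expected Hamming distance at most $\sqrt{n\delta}$.

**The FKN theorem** [16]. A $\pm1$-valued function on the cube with Fourier weight at least $1-\delta$ on level one agrees with a signed coordinate outside a set of measure $O(\delta)$.

Enlarge $\mathcal V$ so that it contains $1$ and $\Sigma$ and is closed under suffixes, letting $\mathcal F$ ignore the added words. Add the empty pattern, which never occurs, so that $\mathcal F$ is nonempty. An *$s$-edge* is a pair $(w,sw)\in\mathcal V^2$ with $s\in\Sigma$. These edges connect $\mathcal V$.

### The constraints

A *colour* is a pair $\gamma=(F,\ell)$ with $F\in\mathcal F$ and $1\le\ell\le2|\mathcal V|+1$. A letter of $\mathcal A$ consists of a colour, bits $a_s$ for $s\in\Sigma\cup\{1\}$, bits $b_w$ for $w\in\mathcal V$, and a spare bit $e$. We require $b_w=b_1$ whenever $w\in F$.

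Write $a=a_1$, $b=b_1$, $\mathbf a=(a_s)$ and $\mathbf b=(b_w)$. For $\gamma=(F,\ell)$ and $w\notin F$, let $\xi_{\gamma,w}$ equal $(b,b_w)$ on letters of colour $\gamma$ and $(a,e)$ on all others. The functions and their targets are as follows.

| $\varphi$ | $c(\varphi)$ |
|---|---|
| the colour | $0$ |
| each $a_s$, each $b_w$, $\mathbf a$, and $\mathbf b$ | $1$ |
| $(\mathbf b,\ a\wedge b_w,\ a_s\wedge b_{sw})$, for each $s$-edge | $3/2$ |
| $(a,b)$ and each $\xi_{\gamma,w}$ | $2$ |

For an action $\pi$, define $\Pi_w$ on words by $(\Pi_wv)_{\pi_w(i)}=v_i$. Then $\Pi_{sw}=\Pi_s\Pi_w$.

### Proof of (i)

Take an action with only good points. Disjoint copies make it arbitrarily large. Join $i$ to $\pi_w(i)$ whenever $w\in\mathcal V$ and $\pi_w(i)\neq i$. This graph has degree at most $2|\mathcal V|$, so it has a proper colouring $\ell$. Give each point the colour consisting of its pattern and its value of $\ell$.

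Let $a,b,e$ be independent uniform words, and put $a_s=\Pi_sa$ and $b_w=\Pi_wb$. These are valid letters. The third row holds because $a_s\wedge b_{sw}=\Pi_s(a\wedge b_w)$. If $w\notin F$, the class of colour $(F,\ell)$ is disjoint from its preimage under $\pi_w$. So $\xi_{\gamma,w}$ consists of distinct independent bits. The other targets are immediate. ∎

### Proof of (ii)

Suppose no such $\delta$ exists. A vector of conditional entropies is a convex combination of unconditional ones, and concatenating independent words approximates any convex combination. Hence there are random words of lengths $n\to\infty$ with $H(\varphi)=nc(\varphi)+o(n)$ for every $\varphi$ in the table. We construct actions in which all but $o(n)$ points are good.

Let $x$ consist of the words $\mathbf a$ and the colours. The targets give $I(x;\mathbf b)=o(n)$. Write $u\approx v$ when $\mathbb E\,d(u,v)=o(n)$.

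**Step 1: edges preserve distance.** Suppose $(x,\mathbf b)$ and $(x,\tilde{\mathbf b})$ both have the given law, and $I(x;\mathbf b,\tilde{\mathbf b})=o(n)$. We claim that for $s$-edges $(w,sw)$ and $(v,sv)$,

$$\mathbb E\,\big|d(b_w,\tilde b_v)-d(b_{sw},\tilde b_{sv})\big|=o(n).\tag{11}$$

Condition on a value of $(\mathbf b,\tilde{\mathbf b})$, and use the pseudometric $\varrho(A,B)=2H(A,B)-H(A)-H(B)$. If $a$ has conditional entropy $n-\delta_0$, then any $j$ of its coordinates have entropy between $j-\delta_0$ and $j$. The mean of $\delta_0$ is $o(n)$, and the same holds for $a_s$. Up to errors of mean absolute value $o(n)$, therefore,

$$\varrho(a\wedge b_w,\ a\wedge\tilde b_v)=d(b_w,\tilde b_v),\qquad\varrho(a_s\wedge b_{sw},\ a_s\wedge\tilde b_{sv})=d(b_{sw},\tilde b_{sv}).$$

Each $b_w$ has entropy $n-o(n)$, and hence expected weight $n/2+o(n)$. So $a\wedge b_w$ and $a_s\wedge b_{sw}$ each have mean conditional entropy $n/2+o(n)$. By the third row, their mean joint conditional entropy is at most $n/2+o(n)$. Their $\varrho$-distance thus has mean $o(n)$. The same holds for the tilded pair, and the triangle inequality gives (11).

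**Step 2: couplings.** Fix $w\in\mathcal V$, and let $\Omega$ be a uniform word independent of $x$. Since $H(b_w|x)=n-o(n)$, Marton's inequality lets us sample $\mathbf b$ from $(x,\Omega)$ so that $(x,\mathbf b)$ has the given law and $b_w\approx\Omega$. By (1) and the second row, $H(\mathbf b|\Omega)=o(n)$.

Let $(\Omega,\tilde\Omega)$ be independent of $x$, with uniform marginals. Sample $\mathbf b$ and $\tilde{\mathbf b}$ in this way, using independent randomness and possibly different $w$. Then

$$I(x;\mathbf b,\tilde{\mathbf b})\le H(\mathbf b|\Omega)+H(\tilde{\mathbf b}|\tilde\Omega)=o(n),$$

so Step 1 applies.

**Step 3: the permutations.** Take $b\approx\Omega$ and $\tilde b\approx\tilde\Omega$, where the coordinate pairs of $(\Omega,\tilde\Omega)$ are i.i.d. with correlation $\beta\in\{0,\frac12\}$. Fix $s\in\Sigma$. For each $x$, put

$$\Phi_i(\Omega)=\mathbb E\big[(-1)^{(b_s)_i}\,\big|\,x,\Omega\big]\in[-1,1],$$

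and let $\mathsf W_i^j$ be its Fourier weight on level $j$. Applied to the edge $(1,s)$, (11) gives

$$\mathbb E\sum_{i,j}\beta^j\,\mathsf W_i^j=\beta n+o(n).$$

The case $\beta=0$ gives $\mathbb E\sum_i\mathsf W_i^0=o(n)$. The case $\beta=\frac12$ then gives $\mathbb E\sum_i\delta_i=o(n)$, where $\delta_i=1-\mathsf W_i^1$.

We have $\mathbb E_\Omega(1-|\Phi_i|)\le1-\mathbb E_\Omega\Phi_i^2\le\delta_i$. So $\operatorname{sgn}\Phi_i$ has level-one weight $1-O(\sqrt{\delta_i})$, and it equals $(-1)^{(b_s)_i}$ except with probability at most $\delta_i$. By FKN, $(b_s)_i$ equals one coordinate of $\Omega$ plus a constant, except with probability $O(\sqrt{\delta_i})$. The coordinate and the constant depend on $x$.

Since $H(b_s|x)=n-o(n)$, (1) shows that $n-o(n)$ distinct coordinates are used in expectation. Changing $o(n)$ choices gives a permutation $\pi_s$ and a word $z_s$, both functions of $x$, with

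$$b_s\approx\Pi_sb\oplus z_s.$$

For each $x$, the permutations $\pi_s$ define an action of the free group.

**Step 4: composition.** For an $s$-edge $(w,sw)$, take $\tilde\Omega=\Omega$, with $b_w\approx\Omega$ and $\tilde b\approx\Omega$. By (11),

$$b_{sw}\approx\tilde b_s\approx\Pi_s\tilde b\oplus z_s\approx\Pi_sb_w\oplus z_s.$$

The edges connect $\mathcal V$. So for every $w\in\mathcal V$ there is a word $z_w$, a function of $x$, such that

$$b_w\approx\Pi_wb\oplus z_w.\tag{12}$$

**Step 5: the patterns.** Fix a colour $\gamma=(F,\ell)$, and let $I$ be the set of positions of that colour.

If $w\in F$, then $b_w=b$ on $I$. Take $b\approx\Omega$. By (12), the words $\Omega$ and $\Pi_w\Omega\oplus z_w$ differ at $o(n)$ positions of $I$ in expectation. Given $x$, they differ with probability $1/2$ at each point moved by $\pi_w$. Hence $\pi_w$ moves $o(n)$ points of $I$ in expectation.

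If $w\notin F$, the targets for $\xi_{\gamma,w}$ and the colour, together with $I(x;\mathbf b)=o(n)$, give

$$H\big((b,b_w)_I\,\big|\,x\big)\ge2\,\mathbb E|I|-o(n).$$

Let $I'\subseteq I$ be the set of points fixed by $\pi_w$. By (12) and (1), the left side is at most $2\mathbb E|I|-\mathbb E|I'|+o(n)$. Thus $\mathbb E|I'|=o(n)$.

There are finitely many colours and words. So for some value of $x$, all but $o(n)$ points have exactly the pattern named by their colour, and these points are good. This is impossible when $\mathsf T$ does not halt. ∎
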